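# Global Optimality and Persistent Oscillation of V-trace Actor Critic under Truncated Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we settle whether the V-trace actor critic of IMPALA is globally optimal in the tabular setting. The algorithm truncates its importance weights and does not correct the state distribution, so its critic evaluates neither the target policy nor the behavior policy. We analyze the sampled algorithm, with a learned multi-step critic and no regularization or projection. We prove that truncation creates no asymptotic bias: at any truncation level, if the values tracked by the critic converge, then the target policy becomes optimal. They converge almost surely in every acyclic Markov decision process and, for a fixed behavior policy, in every process with two actions per state. With three actions the algorithm can fail. For every truncation level, we construct a seven-state process and a fixed behavior policy for which, from an open set of initializations and with probability arbitrarily close to one, the algorithm oscillates forever and stays far from optimal.

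## 1 Introduction

Off-policy actor critic methods learn a target policy from data generated by a different behavior policy. They correct the difference in action selection with importance weights, which are usually truncated to control variance. The best known example is the V-trace actor critic of IMPALA (Espeholt et al., 2018), a component of several large-scale systems (Vinyals et al., 2019; Schmitt et al., 2020).

Without truncation, the tabular theory is well developed. Exact softmax policy gradient is globally optimal (Agarwal et al., 2021; Mei et al., 2020), and it remains so when states are weighted by the wrong distribution (Laroche and Tachet des Combes, 2021). With truncation, the existing convergence guarantees for V-trace concern the critic. For a fixed target policy, the critic converges to the value of a third policy, which we call the *truncated policy* (Espeholt et al., 2018; Chen et al., 2020).

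For control, the available results point to a permanent bias. Khodadadian et al. (2021) analyze a related natural actor critic. Their bound has a truncation term that vanishes only when the truncation level is too large ever to be active. Schmitt et al. (2020) give a two-action example in which the V-trace policy gradient prefers the worse action. That example omits the baseline used by IMPALA, and with truncated weights the baseline changes the expected update. To our knowledge, it has remained open whether the algorithm with its own critic and baseline finds an optimal policy.

In this work, we answer this question for every truncation level.

1. Truncation cannot make the algorithm converge to a suboptimal policy (Theorem 5).
2. The algorithm is almost surely optimal in acyclic problems, which include finite-horizon problems. For a fixed behavior policy, it is also optimal when every state that can be revisited has at most two actions (Theorem 7).
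3. The number two is sharp. With three actions, the algorithm can oscillate forever (Theorem 8). With more actions, this happens even under the uniformly random behavior policy (Corollary 9).

All three results rest on a reduction of the sampled algorithm to its expected update, with an error that is integrable over all time (Section 3). The expected update does not improve values monotonically, so the usual optimality proofs are unavailable. We replace monotonicity with two changes of variables (Section 4), and then build a stable oscillation from its failure (Section 5).

## 2 Background

We write $\|\cdot\|$ for the maximum norm, $e_s$ for a unit vector, and $u^+\doteq\max\{u,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We consider a Markov decision process (MDP) with a finite state space $\mathcal S$, a finite action set at each state, rewards $r(s,a)$, a discount factor $\gamma\in[0,1)$, and an initial distribution $p_0$. The row vector $P_{s,a}$ lists the probabilities of the successor states. Its entries sum to at most one, and the missing mass is the probability of termination. A policy $\pi$ has state values $v_\pi$ and action values $q_\pi(s,a)=r(s,a)+\gamma P_{s,a}v_\pi$. The optimal values are $v_*$ and $q_*$.

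The *transition graph* has an edge $s\to s'$ if $P_{s,a}(s')>0$ for some $a$. The MDP is *acyclic* if this graph has no directed cycle, including self-loops.

The target policy at iteration $t$ is the softmax policy $\pi_t(a|s)\propto\exp\theta_t(s,a)$, and the behavior policy is $\mu_t$. Algorithm 1 is the tabular form of the update of Espeholt et al. (2018), without the optional entropy bonus. It has a rollout length $n\ge1$ and truncation levels $\bar\rho>0$ and $\bar c\in[0,\bar\rho]$.

> **Algorithm 1: V-trace Actor Critic.** Given $v_0$ and $\theta_0$, for $t=0,1,\dots$:
>
> 1. Sample $S_0\sim p_0$ and follow $\mu_t$ to obtain $S_0,A_0,\dots,S_n$.
> 2. For $k<n$, set $\rho_k=\min\{\bar\rho,\frac{\pi_t(A_k|S_k)}{\mu_t(A_k|S_k)}\}$ and $c_k=\min\{\bar c,\rho_k\}$.
> 3. Set $\Delta_n=0$ and $\Delta_k=\rho_k\big(r(S_k,A_k)+\gamma v_t(S_{k+1})-v_t(S_k)\big)+\gamma c_k\Delta_{k+1}$.
> 4. $v_{t+1}=v_t+\alpha_t\sum_{k<n}\Delta_ke_{S_k}$.
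> 5. $\theta_{t+1}=\theta_t+\beta_t\sum_{k<n}\rho_k\big(r(S_k,A_k)+\gamma v_t(S_{k+1})+\gamma\Delta_{k+1}-v_t(S_k)\big)\nabla\log\pi_t(A_k|S_k)$.
>
> If the episode terminates, the sums stop there, and the terminal value and the terminal $\Delta$ are zero.

The truncated weights and the truncated policy are

$$w_t(s,a)\doteq\min\{\bar\rho\mu_t(a|s),\pi_t(a|s)\},\qquad \tilde\pi_t(a|s)\doteq\frac{w_t(s,a)}{\sum_{a'}w_t(s,a')}.$$

We write $\tilde v_t$ and $\tilde q_t$ for the values of $\tilde\pi_t$. Let $d_t(s)$ be the expected number of visits to $s$ among $S_0,\dots,S_{n-1}$ under $\mu_t$. When $v_t=\tilde v_t$, the expected direction of the actor is (see Appendix A.3)

$$h_t(s,a)\doteq d_t(s)\,w_t(s,a)\big(\tilde q_t(s,a)-\tilde v_t(s)\big).\tag{1}$$

Note that $\sum_ah_t(s,a)=0$.

## 3 Reduction to the Expected Update

In this section, we show that Algorithm 1 stays close to a path driven exactly by (1). We first state our assumptions.

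**Assumption 3.1** (Behavior policy). Every state is reachable from the support of $p_0$ in fewer than $n$ steps. The policy $\mu_t$ is chosen before rollout $t$. There are constants $\mu_{\min}>0$ and $C_\mu$ such that $\mu_t(a|s)\ge\mu_{\min}$ and $\mathbb E\|\mu_{t+1}-\mu_t\|^2\le C_\mu\beta_t^2$.

This covers every fixed behavior policy with full support. It also covers a fixed mixture of the uniform policy and a copy of the target policy delayed by a fixed number of iterations (Appendix A.2). It implies that for some constants $d_{\min},\omega>0$,

$$d_{\min}\le d_t(s)\le n,\qquad \omega\,\pi_t(a|s)\le w_t(s,a)\le\pi_t(a|s).\tag{2}$$

**Assumption 3.2** (Two timescales). We have $\alpha_t=\alpha(t+1)^{-\epsilon_\alpha}$ and $\beta_t=\beta(t+1)^{-\epsilon_\beta}$, where $\alpha,\beta>0$, $0<\epsilon_\alpha<\epsilon_\beta\le1$, and
$$\kappa\doteq\min\{\epsilon_\alpha/2,\ \epsilon_\beta-\epsilon_\alpha\}>2(1-\epsilon_\beta).$$

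One valid choice is $\epsilon_\alpha=0.6$ and $\epsilon_\beta=0.9$.

The critic's operator changes at every iteration. We handle this with the technique of Zhang et al. (2022), which is to find one $\ell_p$ norm in which all the operators contract.

**Lemma 1** (Uniform contraction). *Let Assumption 3.1 hold. Given the past, the mean of $\sum_k\Delta_ke_{S_k}$ is $H_t(v_t-\tilde v_t)$ for a matrix $H_t$. There are $p\in[2,\infty)$ and $c>0$ such that $\|I+\lambda H_t\|_p\le1-c\lambda$ for all $t$ and all $\lambda\in[0,1/n]$.*

**Proposition 2** (Convergence of the critic). *Let Assumptions 3.1 and 3.2 hold. Then $\mathbb E\|v_t-\tilde v_t\|^2\le C(t+1)^{-2\kappa}$.*

For the actor, we use the clock $\tau_t\doteq\sum_{k<t}\beta_k$, which tends to infinity. For $\tau\in[\tau_t,\tau_{t+1})$ we write $\theta(\tau)\doteq\theta_t$, and similarly for $h,\pi,\tilde v,\tilde q$.

**Theorem 3** (Reduction). *Let Assumptions 3.1 and 3.2 hold. Almost surely, there is a Lipschitz path $\vartheta$ with $\vartheta'(\tau)=h(\tau)$ for almost every $\tau$ and*
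$$D\doteq\sup_\tau\|\vartheta(\tau)-\theta(\tau)\|+\int_0^\infty\|\vartheta(\tau)-\theta(\tau)\|\,d\tau<\infty .$$
*For $\beta\le1$, we have $\mathbb ED\le C\beta$, where $C$ depends on neither $\beta$ nor $\theta_0$.*

Appendix A proves these three statements. The sum of the entries of $\vartheta$ at each state is exactly constant, which we use repeatedly. The integral in $D$ ensures that other conserved quantities drift by only a bounded amount over the entire run.

## 4 Optimality under Truncation

### 4.1 Absence of Truncation Bias

We begin with a single state. The next lemma uses truncation only through (2), so the distortion of the action probabilities may vary arbitrarily within those bounds.

**Lemma 4** (Elimination of suboptimal actions). *Let Assumptions 3.1 and 3.2 hold, and fix a sample path with $D<\infty$. Suppose that $\tilde q(\tau)(s,\cdot)$ converges to a vector $q$. Then for every $a'\notin\arg\max q$,*
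$$\pi(\tau)(a'|s)\to0\qquad\text{and}\qquad\int_0^T\pi(\tau)(a'|s)\,d\tau=O(\log T).$$

The proof, in Appendix B.1, uses the coordinates $e^{-\vartheta(s,a)}$. In these coordinates the speed of an action no longer carries the factor $\pi(a|s)$.

**Theorem 5** (Every limit is optimal). *Let Assumptions 3.1 and 3.2 hold. Almost surely on the event that $\tilde v_t$ converges, we have $\tilde v_t\to v_*$, $v_{\pi_t}\to v_*$, and*
$$\sum_{k<t}\beta_k\|v_*-v_{\pi_k}\|=O(\log\tau_t).$$

The proof is in Appendix B.2. The hypothesis holds, for example, whenever $\pi_t$ and $\mu_t$ converge. For $\epsilon_\beta<1$, the weighted average suboptimality is $O(t^{-(1-\epsilon_\beta)}\log t)$. The truncation level affects only the hidden constant, which depends on the sample path.

### 4.2 Convergence of the Actor

In an acyclic MDP, Lemma 4 can be applied backward from the last states. For states on cycles we use a different fact: a state with two actions takes the maximum of its *integrated* action values, up to a small relative error.

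**Lemma 6** (States with two actions). *Let Assumptions 3.1 and 3.2 hold with $\mu_t\equiv\mu$. Fix a sample path with $D<\infty$ and a state $s$ with actions $\{1,2\}$. There is an increasing homeomorphism $\Phi$ of $\mathbb R$, depending only on $\bar\rho$ and $\mu(\cdot|s)$, such that*
$$u(\tau)\doteq\Phi\big(\vartheta(\tau)(s,1)-\vartheta(\tau)(s,2)\big)\big/d(s)$$
*satisfies, for every $c>0$ and $T\ge0$,*
$$\Big|u(T)-u(0)-\int_0^T\big(\tilde q(s,1)-\tilde q(s,2)\big)\,d\tau\Big|\le C_c,\tag{3}$$
$$\Big|u(T)^+-u(0)^+-\int_0^T\big(\tilde v(s)-\tilde q(s,2)\big)\,d\tau\Big|\le C_c+c\big(|u(T)|+|u(0)|\big).\tag{4}$$
*The constant $C_c$ depends only on $c$, $\bar\rho$, $\mu(\cdot|s)$, $d_{\min}$, and upper bounds on $D$ and on $\sup_{[0,T]}\|\tilde q\|$.*

**Theorem 7** (Optimality of the actor). *Let Assumptions 3.1 and 3.2 hold. Suppose that either*

*(i) the MDP is acyclic, or*

*(ii) the behavior policy is fixed and every state on a cycle has at most two actions.*

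*Then $\tilde v_t$ converges almost surely, and all the conclusions of Theorem 5 hold.*

Appendices B.3 and B.4 contain the proofs. Theorem 7 allows any $\bar\rho>0$, and the optimal policy need not be unique. It covers the example of Schmitt et al. (2020), so the failure there disappears when the V-trace critic is used as the baseline.

## 5 Oscillation with Three Actions

Without truncation, (1) improves the policy at every state, whatever the state weights are. With truncation and three actions, this is no longer true.

Consider a state with actions $\mathtt l,\mathtt f,\mathtt g$. Suppose that $\mathtt l$ holds nearly all the target probability, that the weights of $\mathtt l$ and $\mathtt f$ are truncated, and that the weight of $\mathtt g$ is not. The first two weights are then constant, and the third is about $\exp(\theta_{\mathtt g}-\theta_{\mathtt l})$. It grows whenever $\theta_{\mathtt l}$ falls faster than $\theta_{\mathtt g}$, even if $\mathtt g$ is worse than the current mixture of $\mathtt l$ and $\mathtt f$. We show that such losses can recur forever.

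**Theorem 8** (Persistent oscillation). *Fix $\bar\rho>0$, $\bar c\in[0,\bar\rho]$, and $n\ge1$. There exist*

- *an MDP with seven states, at most three actions per state, rewards in $[-3,8]$, and uniform $p_0$,*
- *a fixed behavior policy with full support, and*
- *a number $\gamma_0<1$,*

*such that for every $\gamma\in[\gamma_0,1)$ there is a nonempty open set $\mathcal O$ of parameters with the following property. Let Assumption 3.2 hold with $\beta\le1$, and let $\theta_0\in\mathcal O$. With probability at least $1-C\beta$, where $C$ depends on neither $\beta$ nor $\theta_0$:*

*(i) $\theta_t$ is bounded, and $v_*(s)-v_{\pi_t}(s)\ge70$ for all $t$ at the four states $s\in\{1,2,3,4\}$;*

*(ii) $\tilde v_t(1)>70$ infinitely often and $\tilde v_t(1)<-50$ infinitely often.*

**Corollary 9** (Uniform behavior). *If the bound on the number of actions is dropped, Theorem 8 holds with the uniformly random behavior policy.*

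Appendix C proves both results. The argument applies to any path with small $D$, including the exact flow $\theta'=h$, for which $D=0$. The failure is therefore not caused by noise or by an inaccurate critic.

The core of the example is the undiscounted four-state model of Table 1. We call its states *gates*. The actions $\mathtt l$ and $\mathtt f$ pay no reward. For $x\in[0,1]^4$, let $v^x$ be the value of the policy that takes $\mathtt g$ at gate $i$ with probability $x_i$ and splits the remaining probability equally. Gate $i$ is *open* if $x_i=1$ and *closed* if $x_i=0$.

**Table 1.** The four-state model.

| Gate | $\mathtt l$ leads to | $\mathtt f$ leads to | $\mathtt g$ leads to | Reward of $\mathtt g$ |
|---|---|---|---|---|
| 1 | 4 | 3 | 2 | $-3$ |
| 2 | 3 | 3 | termination | $8$ |
| 3 | termination | termination | 1 with probability $130/131$, otherwise termination | $338/131$ |
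| 4 | 2 | 2 | 1 | $-2$ |

The logits at the gates will be affine functions of the integrated values $U=\int\tilde v$. We describe their motion in the coordinates
$$MU\doteq(2U_1-U_3-U_4,\ \ U_2-U_3,\ \ U_3,\ \ U_4-U_2),$$
where the velocity is $V(x)\doteq Mv^x$. Table 2 gives a closed polygon. In each row, $v^x$ solves the Bellman equations of Table 1. The starting point plus the duration times the velocity is the next starting point.

**Table 2.** The cycle.

| Phase $k$ | Open gates | $v^x$ | $V(x)$ | Starting point $z_k$ | Duration |
|---|---|---|---|---|---|
| 1 | 2, 3, 4 | $(76,8,78,74)$ | $(0,-70,78,66)$ | $(40,140,26,0)$ | $2$ |
| 2 | 3, 4 | $(76,78,78,74)$ | $(0,0,78,-4)$ | $(40,0,182,132)$ | $3$ |
| 3 | 1, 3, 4 | $(-55,-52,-52,-57)$ | $(-1,0,-52,-5)$ | $(40,0,416,120)$ | $8$ |
| 4 | 1, 4 | $(-3,0,0,-5)$ | $(-1,0,0,-5)$ | $(32,0,0,80)$ | $16$ |
| 5 | 1 | $(-3,0,0,0)$ | $(-6,0,0,0)$ | $(16,0,0,0)$ | $1$ |
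| 6 | 1, 2 | $(5,8,0,8)$ | $(2,8,0,0)$ | $(10,0,0,0)$ | $15$ |
| 7 | 2 | $(4,8,0,8)$ | $(0,8,0,0)$ | $(40,120,0,0)$ | $15/4$ |
| 8 | 2, 3 | $(21/2,8,13,8)$ | $(0,-5,13,0)$ | $(40,150,0,0)$ | $2$ |

The six switches of gates 2, 3, and 4 improve the values. The two switches of gate 1 lower them, because the weight of $\mathtt g$ follows the logit of $\mathtt l$ as described above. The remaining three states of the MDP time the switches of gates 2, 3, and 4 so that the polygon becomes attracting.

## 6 Related Work

Truncated traces were used in Retrace (Munos et al., 2016), where they do not change the fixed point of the critic. V-trace also truncates the weight of the temporal difference error, which does change it (Espeholt et al., 2018). Chen et al. (2020) give finite-sample bounds for V-trace with a fixed target policy. Proposition 2 allows both policies to change, and its proof combines the contraction calculation of Espeholt et al. (2018) with the common-norm technique of Zhang et al. (2022). The passage to continuous time follows the ODE method (Borkar, 2008).

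The closest works on control are Schmitt et al. (2020) and Khodadadian et al. (2021). The former study the gradient without a baseline. The latter study a nested-loop natural actor critic with a Q-trace critic, and their Theorem 2.2 contains the term $4(1-\bar\rho\mu_{\min})^+/(1-\gamma)^4$. Our results concern the V-trace update with its baseline. They show that no error floor is needed in the settings of Theorem 7, and that no general optimality theorem is possible.

Other off-policy optimality results avoid truncation. Laroche and Tachet des Combes (2021) use exact values. Zhang et al. (2022), Li et al. (2026), and Hamza and Chen (2026) use critics that evaluate the target policy itself. For updates without a bootstrapped critic, Arnal et al. (2025) show that the baseline determines the limit when importance weights are dropped. Mousavi-Hosseini and Erdogdu (2026) analyze clipped weights with outcome rewards, and Cao et al. (2026) study which combinations of weights, regularization, and baselines are consistent.

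Several ingredients of our proofs are known. Agarwal et al. (2021) use the conservation of the sum of logits. The averaging argument behind Theorem 7(ii) resembles the regret analysis of Even-Dar et al. (2009). Equation (7) below is the line theorem of Dadashi et al. (2019), and return maps for switching networks go back to Glass and Pasternack (1978). Williams and Baird (1993) construct cycles for asynchronous policy iteration from inaccurate values and a chosen order of updates. Our oscillation needs neither.

## 7 Conclusion

In this paper, we show that tabular V-trace actor critic has no asymptotic truncation bias, but that it can fail to converge. It is globally optimal in acyclic MDPs and, under a fixed behavior policy, in MDPs with two actions. Three actions suffice for permanent failure.

The counterexample is robust to sampling noise and to small changes of the initialization. It uses very small behavior probabilities, a nonuniform initial policy, and rewards that are exactly zero for two actions. We do not know whether failure is possible from the uniform initial policy or on an open set of MDPs. The effect of an entropy bonus is also left open.

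## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 1

Condition on the past and drop the index $t$. Define matrices $W$ and $B$ by their rows
$$W_s=\sum_aw(s,a)P_{s,a},\qquad B_s=\sum_a\min\{\bar c\mu(a|s),\pi(a|s)\}P_{s,a}.$$
Let $Z$ be diagonal with entries $\sum_aw(s,a)\in[\omega,1]$. Let $\Pi_k$ be diagonal with entries $\Pr(S_k=s)$.

By the Bellman equation for $\tilde\pi$, the first term of $\Delta_k$ has mean $\big((\gamma W-Z)(v-\tilde v)\big)(s)$ given $S_k=s$. Unrolling the recursion gives
$$\mathbb E[\Delta_k\mid S_k=s]=\Big(\sum_{i=0}^{n-1-k}(\gamma B)^i(\gamma W-Z)(v-\tilde v)\Big)(s).\tag{5}$$
Hence $H=\sum_{k<n}\Pi_k\sum_{i=0}^{n-1-k}(\gamma B)^i(\gamma W-Z)$. For $j\ge0$,
$$\sum_{i=0}^{j}(\gamma B)^i(\gamma W-Z)=-Z+\sum_{i=0}^{j-1}(\gamma B)^i\gamma(W-BZ)+(\gamma B)^j\gamma W .$$
Since $0\le BZ\le B\le W$ entrywise, every term on the right except $-Z$ is nonnegative. Thus $I+H/n$ is a nonnegative matrix.

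Also, $(\gamma W-Z)\mathbf 1\le-(1-\gamma)\omega\mathbf 1$, so $H\mathbf 1\le-(1-\gamma)\omega d_{\min}\mathbf 1$. Therefore
$$\|I+H/n\|_p\le|\mathcal S|^{1/p}\|I+H/n\|_\infty\le|\mathcal S|^{1/p}\big(1-(1-\gamma)\omega d_{\min}/n\big).$$
The right side is below one for large $p$. Convexity of the norm gives the claim for $\lambda\le1/n$. ∎

### A.2 Proof of Proposition 2

All constants below are uniform in $\theta_0$ and in $\beta$ over any bounded interval. Write
$$v_{t+1}=v_t+\alpha_tH_t(v_t-\tilde v_t)+\alpha_t\xi_t,$$
where $\xi_t$ has conditional mean zero and $\|\xi_t\|\le C(1+\|v_t\|)$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth (Beck, 2017, Example 5.11). So $\mathbb E\|y+\xi\|_p^2\le\|y\|_p^2+(p-1)\mathbb E\|\xi\|_p^2$ for fixed $y$ and centered $\xi$.

Both $H_t$ and $\tilde v_t$ are bounded. For large $t$, Lemma 1 therefore gives
$$\mathbb E\|v_{t+1}\|_p^2\le(1-c\alpha_t+C\alpha_t^2)\,\mathbb E\|v_t\|_p^2+C\alpha_t .$$
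The earlier iterates are deterministically bounded. Hence $\sup_t\mathbb E\|v_t\|^2\le C$ and $\mathbb E\|\theta_{t+1}-\theta_t\|^2\le C\beta_t^2$. This step does not use the bound on $\mu_{t+1}-\mu_t$, which justifies the delayed example after Assumption 3.1.

By (2), $\tilde v_t$ is a Lipschitz function of $(\theta_t,\mu_t)$. So $\mathbb E\|\tilde v_{t+1}-\tilde v_t\|^2\le C\beta_t^2$. Let $E_t\doteq\mathbb E\|v_t-\tilde v_t\|_p^2$. For large $t$, Young's inequality gives
$$\begin{aligned}E_{t+1}&\le(1+c\alpha_t)\big((1-c\alpha_t)^2E_t+C\alpha_t^2\big)+\Big(1+\frac1{c\alpha_t}\Big)C\beta_t^2\\&\le(1-c\alpha_t)E_t+C\alpha_t(t+1)^{-2\kappa}.\end{aligned}$$
Since $\epsilon_\alpha<1$, we have $(t+1)^{-2\kappa}-(t+2)^{-2\kappa}=o\big(\alpha_t(t+1)^{-2\kappa}\big)$. Induction yields $E_t\le C(t+1)^{-2\kappa}$. ∎

### A.3 Proof of Theorem 3

Suppose first that $v_t=\tilde v_t$. By (5), $\Delta_{k+1}$ has mean zero given the rollout up to $S_{k+1}$. The $(s,a)$ entry of the actor's direction then has mean
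$$d_t(s)\sum_{a'}w_t(s,a')\big(\tilde q_t(s,a')-\tilde v_t(s)\big)\big(\mathbb I_{a'=a}-\pi_t(a|s)\big)=h_t(s,a),$$
because $\sum_{a'}h_t(s,a')=0$.

The direction is affine in $v_t$ with bounded coefficients. In general, therefore,
$$\theta_{t+1}=\theta_t+\beta_t(h_t+b_t+\xi'_t),$$
where $\|b_t\|\le C\|v_t-\tilde v_t\|$ and the $\xi_t'$ are martingale differences with bounded second moments.

Assumption 3.2 gives $\kappa<1/2$, $\epsilon_\beta+\kappa>1$, and $\epsilon_\beta>1/2$. By Proposition 2 and martingale convergence, the tails $X_t\doteq\sum_{k\ge t}\beta_k(b_k+\xi'_k)$ exist almost surely. They satisfy
$$\mathbb E\|X_t\|\le C\beta(t+1)^{1-\epsilon_\beta-\kappa},\qquad\mathbb E\sup_t\|X_t\|\le C\beta,$$
where the second bound uses Doob's inequality.

For $\tau\in[\tau_t,\tau_{t+1})$, set $\vartheta(\tau)\doteq\theta_t+X_t+(\tau-\tau_t)h_t$. This path is continuous, since $\theta_{t+1}+X_{t+1}=\theta_t+X_t+\beta_th_t$. On the same interval, $\|\vartheta-\theta\|\le\|X_t\|+C\beta_t$. Hence
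$$\mathbb ED\le C\beta+C\beta^2\sum_t\big((t+1)^{1-2\epsilon_\beta-\kappa}+(t+1)^{-2\epsilon_\beta}\big).$$
The series converges because $2\epsilon_\beta+\kappa>2$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 4

Drop $s$ from the notation, and define
$$N\doteq\sum_ae^{\vartheta_a},\qquad y_a\doteq e^{-\vartheta_a},\qquad I(T)\doteq\int_0^T\frac{d\tau}{N(\tau)} .$$
Since $\sum_a\vartheta_a$ is constant, $1/N$ is bounded above, and so $I(T)\le CT$. By (2) and $D<\infty$, the weight $d\,w_a$ lies between two constant multiples of $e^{\vartheta_a}/N$. Thus (1) becomes
$$y_a'=-\frac{b_a(\tau)}{N}(\tilde q_a-\tilde v),\qquad \frac1{C_1}\le b_a(\tau)\le C_1,\tag{6}$$
for some constant $C_1$.

We first show that $I(T)\to\infty$. Otherwise (6) bounds every $y_a$, so every $\vartheta_a$ is bounded below. Their sum is constant, so they are also bounded above. Then $1/N$ is bounded below by a positive constant, a contradiction.

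Let $\epsilon(\tau)\doteq\|\tilde q(\tau)-q\|$, which tends to zero. Let $G\doteq\max q+\epsilon-\tilde v$, which is nonnegative. For a maximizer $a$ of $q$, we have $\tilde q_a-\tilde v\ge G-2\epsilon$. Hence
$$y_a'\le\frac{-G/C_1+2C_1\epsilon}{N}.$$
Since $y_a>0$, integration gives $\int_0^TG/N\,d\tau=o(I(T))$.

Now let $a'$ have gap $\Delta\doteq\max q-q_{a'}>0$. Then $\tilde v-\tilde q_{a'}\ge\Delta-G$, so
$$y_{a'}'\ge\frac{\Delta/C_1-C_1G}{N}.$$
It follows that $y_{a'}(T)\ge\Delta I(T)/(2C_1)$ for large $T$. Consequently,
$$\pi(a')\le\frac{C}{Ny_{a'}}\le C\,\frac{I'}{I}$$
for large times. The right side tends to zero, and its integral is $O(\log I(T))=O(\log T)$. ∎

### B.2 Proof of Theorem 5

Suppose that $\tilde v_t\to v$. Then $\tilde q_t(s,a)\to r(s,a)+\gamma P_{s,a}v$. By Lemma 4, $\pi_t$ concentrates on the maximizers of this limit. So does $\tilde\pi_t\le\pi_t/\omega$.

Taking limits in $\tilde v_t(s)=\sum_a\tilde\pi_t(a|s)\tilde q_t(s,a)$ shows that $v$ solves the Bellman optimality equation. Thus $v=v_*$. For every policy $\pi$,
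$$\|v_*-v_\pi\|\le\frac1{1-\gamma}\max_s\sum_a\pi(a|s)\big(v_*(s)-q_*(s,a)\big).$$
The remaining claims follow from the two conclusions of Lemma 4. ∎

### B.3 Proof of Lemma 6

Let $w_1(z)$ and $w_2(z)$ be the truncated weights when the two logits differ by $z$. Define
$$x(z)\doteq\frac{w_1}{w_1+w_2},\qquad\zeta(z)\doteq\frac{2w_1w_2}{w_1+w_2},\qquad\Phi(z)\doteq\int_0^z\frac{dz'}{\zeta(z')} .$$
Each $\log w_i$ is Lipschitz, so $x$ and $\log\zeta$ are Lipschitz. Since $0<\zeta\le1$, the map $\Phi$ is an increasing homeomorphism of $\mathbb R$.

Let $z$ and $\hat z$ be the logit differences of $\vartheta$ and $\theta$, respectively. By (1), $z'=d\,\zeta(\hat z)(\tilde q_1-\tilde q_2)$. Hence
$$u'=\frac{\zeta(\hat z)}{\zeta(z)}(\tilde q_1-\tilde q_2)=\tilde q_1-\tilde q_2+O(\|\vartheta-\theta\|).$$
Integrating proves (3).

Next, define $F(y)\doteq\int_0^yx(\Phi^{-1}(y'))\,dy'$. Since $x(-\infty)=0$ and $x(+\infty)=1$, we have $|F(y)-y^+|\le C_c+c|y|$ for every $c>0$. Finally,
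$$\frac{\mathrm d}{\mathrm d\tau}\frac{F(d\,u)}{d}=x(z)u'=x(\hat z)(\tilde q_1-\tilde q_2)+O(\|\vartheta-\theta\|)=\tilde v-\tilde q_2+O(\|\vartheta-\theta\|).$$
Integrating proves (4). ∎

### B.4 Proof of Theorem 7

Order the strongly connected components of the transition graph so that each comes after all the others it can reach. We prove by induction that $\tilde v\to v_*$ on each component.

If the component is a single state $s$ on no cycle, the induction hypothesis gives $\tilde q(s,\cdot)\to q_*(s,\cdot)$. Lemma 4 then gives $\tilde v(s)\to v_*(s)$. This proves (i).

Otherwise we are in case (ii), and every state of the component has at most two actions. Let $\mathcal C$ be the union of this component and the earlier ones. It is closed under transitions. Put $\bar v_T\doteq\frac1T\int_0^T\tilde v\,d\tau$. For every $s\in\mathcal C$,
$$\bar v_T(s)=\max_a\big(r(s,a)+\gamma P_{s,a}\bar v_T\big)+o(1).$$
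At the earlier states this follows from the induction hypothesis. At states with one action it is the Bellman equation. At states with two actions it follows by dividing (3) and (4) by $T$, since $c$ is arbitrary.

The Bellman optimality operator on $\mathcal C$ is a contraction, so $\bar v_T\to v_*$ there. By (3), $u(T)/T\to q_*(s,1)-q_*(s,2)$ at each state of the component with two actions. If this limit is nonzero, the logit difference diverges with the same sign. Thus $\tilde\pi$ puts vanishing mass on suboptimal actions throughout $\mathcal C$, and $\tilde v\to v_*$ on $\mathcal C$. ∎

## Appendix C. Proofs of Section 5

We first define an ideal switching system for which the polygon attracts. We then construct the MDP, reduce its dynamics to four coordinates, and show that these coordinates follow the ideal system.

### C.1 The Ideal System

**The four-state model.** Under any $x\in[0,1]^4$, the process terminates or reaches gate 3 within three steps with probability at least $1/2$. Gate 3 terminates with probability at least $1/131$. Hence $v^x$ is well defined and Lipschitz in $x$.

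Let $\Gamma_i(x)$ be the action value of $\mathtt g$ at gate $i$ minus the average action value of $\mathtt l$ and $\mathtt f$. By the definition of $M$, we have $V_i(x)=x_i\Gamma_i(x)$ for $i\ge2$.

If only $x_i$ varies, then
$$V(x)=(1-\lambda)V|_{x_i=0}+\lambda V|_{x_i=1},\qquad\lambda=\frac{x_ik_1}{(1-x_i)k_0+x_ik_1}.\tag{7}$$
Here $k_0,k_1>0$ are the probabilities of never returning to $i$ when $x_i=0$ and $x_i=1$. To see this, note that $v^x-v^x|_{x_i=0}$ equals $x_i\Gamma_i|_{x_i=0}$ times the vector of expected visits to $i$. That vector is the vector of hitting probabilities, which does not depend on $x_i$, divided by $(1-x_i)k_0+x_ik_1$.

In particular, for $i\ge2$, the function $\Gamma_i$ has the sign of $V_i|_{x_i=1}$ along the whole segment. It is bounded away from zero if that number is nonzero.

**Switching functions.** Let $\sigma_1(y)\doteq3y_1-y_2-y_4$. Its values at $z_1,\dots,z_8$ are
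$$-20,\ -12,\ 0,\ 16,\ 48,\ 30,\ 0,\ -30 .$$
Each gate $i\ge2$ is closed for four consecutive phases. Table 3 defines affine functions $\psi_i$ and $\chi_i$ and lists their values at the five vertices from its closing to its opening.

**Table 3.** Timing functions.

| Gate | Vertices | Function | Values |
|---|---|---|---|
| 2 | $z_2,\dots,z_6$ | $\psi_2=5y_1-y_4-68$ | $0,\ 12,\ 12,\ 12,\ -18$ |
| | | $\chi_2=3y_1-y_4-30$ | $-42,\ -30,\ -14,\ 18,\ 0$ |
| 3 | $z_4,\dots,z_8$ | $\psi_3=400-3y_2-5y_4$ | $0,\ 400,\ 400,\ 40,\ -50$ |
| | | $\chi_3=150-y_2-2y_4$ | $-10,\ 150,\ 150,\ 30,\ 0$ |
| 4 | $z_5,\dots,z_8,z_1$ | $\psi_4=16-y_1+y_2-5y_3$ | $0,\ 6,\ 96,\ 126,\ -14$ |
| | | $\chi_4=y_2-140$ | $-140,\ -140,\ -20,\ 10,\ 0$ |

For a constant $\Lambda\ge1$, let $\phi_i\doteq\max\{\psi_i,\Lambda\chi_i\}$.

**Ideal laps.** Let $y^\circ\doteq(40,70,104,66)$, the midpoint of phase 1. The *ideal lap* from a point near $y^\circ$ follows the velocities of phases $1,2,\dots,8,1$ in order, with these rules:

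- Gate 1 opens and closes when $\sigma_1=0$.
- Gate $i\ge2$ closes when $y_i=0$. At that moment it stores $\xi_i\doteq\psi_i(y)$.
- Gate $i\ge2$ opens when $\chi_i(y)=\xi_i/\Lambda$.
- The lap ends in phase 1 when $y_2=70$.

**Lemma 10** (Attraction). *There are $\Lambda$ and a closed ball $\mathcal B$ centered at $y^\circ$ such that every ideal lap from $\mathcal B$ ends in the concentric ball of half the radius. Each such lap lasts between 50 and 52 time units, stays in $\{\|y\|\le500\}$, and has phases of positive duration. Moreover:*

*(a) Except at the switches of gate 1, we have $\sigma_1>0$ while it is open and $\sigma_1<0$ while it is closed.*

*(b) Except at the switches of gate $i\ge2$, we have $y_i>0$ while it is open and $\phi_i(y)>\xi_i$ while it is closed.*

*(c) We have $\phi_i=\psi_i$ near the closing point of gate $i$, and $\phi_i=\Lambda\chi_i$ near its opening point.*

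*Proof.* The equation that ends each phase is affine in time with nonzero slope. The end point is therefore an affine function $\mathcal R$ of the starting point, with coefficients polynomial in $1/\Lambda$. The lap from $y^\circ$ is the polygon, with all $\xi_i=0$. So $\mathcal R(y^\circ)=y^\circ$.

Set $1/\Lambda=0$. During phase 5 we have $y_2=y_3=y_4=0$, whatever the starting point. This phase ends when $\chi_2=0$, that is, exactly at $z_6$. The later switching equations do not involve the stored values either. Thus $\mathcal R$ is constant. For a large fixed $\Lambda$, its Lipschitz constant is at most $1/2$.

The polygon has duration $50.75$. Properties (a)–(c) follow from strict inequalities at its vertices. For example, $\psi_i>\xi_i$ at the three intermediate vertices of Table 3, and $\Lambda\chi_i>\xi_i$ at the last of these. These inequalities persist on a small ball. ∎

### C.2 The MDP

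Fix $\Lambda$ and $\mathcal B$ as in Lemma 10. Let $\delta>0$ be small, and set
$$K\doteq\delta^{-2},\qquad m\doteq e^{-2K^2},\qquad\gamma_0\doteq1-\delta^2 .$$
From now on, asymptotic notation refers to $\delta\to0$. It is uniform in $\gamma\in[\gamma_0,1)$, in time, and over the paths considered.

The states are the four gates and three *selectors* $2',3',4'$. The matrix $M$ acts on the gate coordinates. Let $\nu$ be the row vector with mass $1/8$ on each gate.

Selector $i'$ has two actions with zero reward and transition rows
$$P_{i',1}=\nu+\eta\nabla\psi_i^\top M,\qquad P_{i',2}=\nu+\eta\Lambda\nabla\chi_i^\top M .$$
The constant $\eta>0$ is chosen, independently of $\delta$, so that these rows are nonnegative and sum to at most one.

Gate 1 and all actions $\mathtt g$ are as in Table 1. For $i\ge2$, let $O_i$ be the common transition row of $\mathtt l$ and $\mathtt f$ in Table 1, and replace it by
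$$P_{i,\mathtt l}=(1-\delta)O_i+\delta e_{i'}^\top,\qquad P_{i,\mathtt f}=(1-\delta)O_i+\delta\nu .$$

The behavior policy is uniform at the selectors. At each gate it takes $\mathtt l$ and $\mathtt f$ with probability $m/\bar\rho$ each. Since $p_0$ is uniform, Assumption 3.1 holds and $d(s)\in[1/7,n]$.

### C.3 Reduction to Four Coordinates

Rescale time so that one new unit equals $K/m$ units of the clock $\tau$. A dot denotes the derivative in the new time. Define $U\in\mathbb R^7$ by
$$\dot U=\tilde v,\qquad MU(0)=y^\circ,\qquad U_{i'}(0)=\nu U(0)+\eta\phi_i(y^\circ).$$
For a gate $i$ and $a\in\{\mathtt l,\mathtt f\}$, let $Y_{ia}\doteq U_i-\gamma P_{i,a}U$. Define nominal logits $\Theta(U)$ at the gates by
$$\Theta_{i\mathtt l}=-Kd(i)Y_{i\mathtt l},\qquad\Theta_{i\mathtt f}=-Kd(i)Y_{i\mathtt f}-K^2,\qquad\Theta_{i\mathtt g}=Kd(i)(Y_{i\mathtt l}+Y_{i\mathtt f})-2K^2 .$$
Let $\hat u_i$ be $m/K$ times the quantity $u$ of Lemma 6 at selector $i'$.

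Let $\mathcal O'$ be the set of parameters whose gate coordinates are at distance less than one from $\Theta(U(0))$, and whose selector coordinates give
$$\big|\hat u_i-\eta(\psi_i-\Lambda\chi_i)(y^\circ)\big|<\delta .$$
This set is open and nonempty, because $\Phi$ is a homeomorphism.

Finally, let $\varepsilon\doteq\eta\delta/6$, and define
$$y_1\doteq Y_{1\mathtt l}+Y_{1\mathtt f},\qquad y_i\doteq\frac{Y_{i\mathtt l}+Y_{i\mathtt f}}2,\qquad\sigma_i(y)\doteq\frac{y_i}{\varepsilon}-\phi_i(y)\qquad(i\ge2).$$
Write $x_i\doteq\tilde\pi(\mathtt g|i)$ for each gate.

**Lemma 11** (Reduced dynamics). *Let $\delta$ be small, $\vartheta(0)\in\mathcal O'$, and $D\le1$. Until $\|MU\|$ first reaches 1000, the vectors $U$ and $\hat u$ are $O(1)$, the gate coordinates satisfy $\theta=\Theta(U)+O(1)$, and $\pi(\mathtt l|i)=1-o(1)$. Moreover, $y=MU+O(\delta)$, $\tilde v=v^x+O(\delta)$ at the gates, and*
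$$\dot y=V(x)+O(\delta),\qquad\dot y_i=x_i\big(\Gamma_i(x)+O(\delta)\big)\quad(i\ge2),\tag{8}$$
$$\log\frac{x_i}{1-x_i}=L_i\big(\sigma_i(y)+o(1)\big)\quad\text{for constants }L_i\ge c/\delta\quad(1\le i\le4).\tag{9}$$

*Proof.* We add two stopping conditions and show that neither occurs first. The first is that a gate coordinate of $\vartheta-\Theta(U)$ reaches absolute value 2. The second is that some $|U_{i'}|$ exceeds by one the maximum of $|\nu U+\eta\phi_i(MU)|$ over $\|MU\|\le1000$.

*Gates.* Before stopping, $U=O(1)$ and $\theta=\Theta(U)+O(1)$ at the gates. Therefore
$$\pi(\mathtt l|i)=1-o(1),\qquad\pi(\mathtt f|i)=e^{-K^2+O(K)}>m,\qquad\pi(\mathtt g|i)=e^{-2K^2+O(K)}<\bar\rho-2m .$$
The truncated weights are thus exactly $(m,m,\pi(\mathtt g|i))$.

In particular, $\tilde\pi$ gives equal probability to $\mathtt l$ and $\mathtt f$. Its discounted transition rows at the gates are within $O(\delta)$ of those of the four-state model, and the selectors lead only to gates. Hence its values are $O(1)$, and $\tilde v=v^x+O(\delta)$ at the gates.

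For $a\in\{\mathtt l,\mathtt f\}$, equation (1) reads
$$\dot\vartheta(i,a)=Kd(i)\big(\gamma P_{i,a}\tilde v-\tilde v(i)\big)=-Kd(i)\dot Y_{ia}.$$
The three derivatives at a gate sum to zero. So $\vartheta-\Theta(U)$ is exactly constant at the gates, which excludes the first stopping condition.

*Selectors.* Multiply (3) and (4) by $m/K$, and use $\gamma=1-O(\delta^2)$ and the fact that $c$ is arbitrary. This gives
$$\hat u_i=\eta(\psi_i-\Lambda\chi_i)(MU)+o(1),$$
$$U_{i'}=U_{i'}(0)+\gamma P_{i',2}\big(U-U(0)\big)+\hat u_i^+-\hat u_i(0)^++o(1)=\nu U+\eta\phi_i(MU)+o(1).\tag{10}$$
These errors do not grow with time. This excludes the second stopping condition.

*The equations.* The definitions give $y=MU+O(\delta)$ and $\dot y=M\tilde v+O(\delta)$. For $i\ge2$, they also give the exact identity
$$\dot y_i=\tilde v(i)-\frac{\tilde q(i,\mathtt l)+\tilde q(i,\mathtt f)}2=x_i\Big(\tilde q(i,\mathtt g)-\frac{\tilde q(i,\mathtt l)+\tilde q(i,\mathtt f)}2\Big).$$
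This proves (8). Next,
$$\log\frac{x_i}{1-x_i}=\log\frac{\pi(\mathtt g|i)}{2m}=Kd(i)(2Y_{i\mathtt l}+Y_{i\mathtt f})+O(1).\tag{11}$$
For gate 1,
$$2Y_{1\mathtt l}+Y_{1\mathtt f}=3U_1-\gamma(2U_4+U_3)=\tfrac12\sigma_1(y)+O(\delta).$$
For $i\ge2$, equation (10) gives
$$2Y_{i\mathtt l}+Y_{i\mathtt f}=3y_i-\tfrac{\gamma\delta}2(U_{i'}-\nu U)=3\varepsilon\big(\sigma_i(y)+o(1)\big).$$
Since $K\varepsilon=\eta/(6\delta)$, equation (9) follows. ∎

### C.4 Following One Lap

**Lemma 12** (Return). *For all sufficiently small $\delta$, the following holds under the hypotheses of Lemma 11. Suppose that $y\in\mathcal B$ at some time before $\|MU\|$ reaches 1000. Then $y$ is in $\mathcal B$ again between 49 and 53 time units later, and $\|MU\|<1000$ in between. During this interval, $x$ comes within $o(1)$ of each of the eight configurations of Table 2.*

*Proof.* Take any sequence of such paths with $\delta\to0$, and restart time at the given instant. By compactness, we may assume that the starting points converge. It suffices to show that $y$ converges uniformly to the ideal lap $\bar y$ from the limit point, with $x$ following its phases. Lemma 10 then gives the claim. In particular, the paths do not reach $\|MU\|=1000$, so Lemma 11 applies throughout.

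By (9), there is $c_\delta\to0$ such that
$$\sigma_i\ge c_\delta\ \Rightarrow\ x_i=1-o(1),\qquad\sigma_i\le-c_\delta\ \Rightarrow\ x_i=o(\varepsilon).$$
For example, add $\sqrt\delta$ to the uniform bound on the $o(1)$ term in (9). In these two cases we call gate $i$ *settled*, as open or as closed. By (8), $y$ has bounded speed. Also, $y_i/\varepsilon$ has derivative $o(1)$ while gate $i\ge2$ is settled closed.

*Step 1: Switches are crossed in one direction.* Consider an ideal switch of gate $i$. Suppose that $y$ is in a small fixed neighborhood of the switching point and that the other gates are settled as in the ideal lap. We claim that, whatever $x_i$ is,
$$\dot\sigma_i\ge c\ \text{ at an opening},\qquad\dot\sigma_i\le-c\ \text{ at a closing}.\tag{12}$$

For $i=1$, equations (7) and (8) place $\dot y$ within $o(1)$ of the segment between the two adjacent velocities. The slopes of $\sigma_1$ along these velocities are $4$ and $2$ at the opening, and $-2$ and $-8$ at the closing. This proves (12).

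For $i\ge2$, the function $\phi_i$ is affine near the switching point by Lemma 10(c). Let $V^{\rm off}$ be the adjacent velocity with gate $i$ closed. Then
$$\dot\sigma_i=\frac{x_i}{\varepsilon}\big(\Gamma_i(x)+O(\delta)\big)-\nabla\phi_i^\top V^{\rm off}+O(x_i)+o(1).$$

At the openings of gates 2, 3, and 4, the $i$th coordinate of the adjacent open velocity is $8$, $13$, and $66$, respectively. So $\Gamma_i\ge c$ by (7). Table 3 gives $\nabla\chi_i^\top V^{\rm off}<0$.

At their closings, the corresponding coordinates are $-70$, $-52$, and $-5$. So $\Gamma_i\le-c$. Table 3 gives $\nabla\psi_i^\top V^{\rm off}>0$.

In both cases the first term absorbs the $O(x_i)$ term, and (12) follows.

*Step 2: Induction over phases.* Let $T$ and $T'$ be the ideal starting and ending times of a phase. The induction hypothesis is that there are times $T_\delta\to T$ with these properties:

- $y\to\bar y$ uniformly up to $T_\delta$.
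- At $T_\delta$, all gates are settled as in this phase.
- At $T_\delta$, we have $y_i/\varepsilon\to\xi_i$ for every closed gate $i\ge2$.

This holds at time zero, where $\sigma_1<0$ and $y_2,y_3,y_4>0$.

While all gates remain settled, (8) shows that $y$ converges to the straight line of this phase. Hence $\sigma_1$ converges to its value on that line. For a closed gate $i\ge2$, the function $\sigma_i$ converges to $\xi_i-\phi_i$ on the line. For an open gate $i\ge2$, it tends to $+\infty$ wherever the $i$th coordinate of the line is positive, and to $-\infty$ wherever it is negative.

By (12), the gate that switched last remains settled for a fixed positive time. By Lemma 10(a) and (b), no gate then becomes unsettled before $T'-o(1)$. The line crosses the next switching condition transversally. So the gate due to switch reaches $|\sigma_i|=c_\delta$ at a time tending to $T'$.

At that time, the other gates satisfy their sign conditions with a fixed margin. They remain settled for a fixed positive time, because $y$ has bounded speed and their stored values $y_j/\varepsilon$ change by $o(1)$. By (12), $\sigma_i$ crosses $[-c_\delta,c_\delta]$ in time $O(c_\delta)$. If gate $i\ge2$ has closed, then at the end of this crossing
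$$y_i/\varepsilon=\phi_i(y)-c_\delta\to\xi_i .$$
This establishes the hypothesis for the next phase. After the eighth switch, the same argument follows phase 1 to the end of the lap. ∎

### C.5 Proof of Theorem 8

Fix $\delta$ small enough for Lemmas 11 and 12, and fix $\gamma\in[\gamma_0,1)$. Choose an open ball of radius $2r_0$ inside $\mathcal O'$, with $r_0\le\delta$. Let $\mathcal O$ be the concentric open ball of radius $r_0$.

By Theorem 3 and Markov's inequality, $D\le r_0$ with probability at least $1-C\beta$. On this event, $\theta_0\in\mathcal O$ implies $\vartheta(0)\in\mathcal O'$. Also, $y(0)=y^\circ+O(\delta)\in\mathcal B$.

Applying Lemma 12 repeatedly shows that $\|MU\|<1000$ forever and that infinitely many laps occur. Lemma 11 therefore holds at all times. It bounds the gate logits directly and the selector logits through $\hat u$ and their constant sums. So $\theta_t$ is bounded.

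The target policy always takes $\mathtt l$ with probability $1-o(1)$. In Table 1, this action follows the path $1\to4\to2\to3$ and then terminates, with no reward. Thus $v_{\pi_t}=o(1)$. On the other hand, the policy of phase 2 shows that $v_*\ge74-O(\delta)$ at every gate. This proves (i).

In every lap, $\tilde v(1)$ is $76+o(1)$ at some time in phase 1 and $-55+o(1)$ at some time in phase 3. This proves (ii). ∎

### C.6 Proof of Corollary 9

At each gate, replace $\mathtt g$ by $N$ identical copies, where $N+2=\lceil\bar\rho e^{2K^2}\rceil$. Use the uniform behavior policy, and redefine $m\doteq\bar\rho/(N+2)$. Then $\log m=-2K^2+o(1)$.

Replace the rows of $\mathtt l$ and $\mathtt f$ by $(2P_{i,\mathtt l}+P_{i,\mathtt f})/3$ and $(P_{i,\mathtt l}+2P_{i,\mathtt f})/3$. Their average is unchanged, and hence so are $y$, $V$, and $\Gamma_i$. Define $\Theta_{i\mathtt l}$ and $\Theta_{i\mathtt f}$ as before, using the new rows. Give each copy of $\mathtt g$ the constant nominal logit $\Theta_{\mathtt g}\doteq-2K^2-\log N$. In the definition of $\mathcal O'$, require the logits of the copies to be within $\delta$ of this value.

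Let $x_i$ be the total probability of the copies under $\tilde\pi$. While $\theta=\Theta+O(1)$, the actions $\mathtt l$ and $\mathtt f$ are truncated and the copies are not. The new $Y_{i\mathtt l}$ is one third of the old $2Y_{i\mathtt l}+Y_{i\mathtt f}$. So (11) holds with its leading term divided by three, and (8) and (9) follow as before.

It remains to show that the copies stay near $\Theta_{\mathtt g}$. The sum of all logits at the gate is constant, so the mean logit of the copies changes by $O(K/N)=o(1)$. For copy $k$, put $g_k\doteq\exp(\Theta_{\mathtt g}-\vartheta_k)$. In the original clock, (1) gives
$$g_k'=-b(\tau)\,e^{\theta_k-\vartheta_k},$$
where $b$ is bounded and is the same for all copies. Each difference $g_k-g_{k'}$ therefore changes by $O(D)=O(\delta)$ over the entire run. The $g_k$ have geometric mean $1+o(1)$ and pairwise differences $o(1)$, so each of them is $1+o(1)$.

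Thus Lemma 11 holds for the modified MDP when $D\le\delta$. The modified action $\mathtt l$ still terminates without reward in the four-state model. Appendices C.4 and C.5 now apply unchanged. ∎
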